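# TWO-STAGE GROUP TESTING WITH RANDOM WALKS: CAPACITY, FARADAY CAGES, AND EDGE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In two-stage graph-constrained group testing, random walks form the first-stage pools, and the vertices they fail to clear are tested individually. The known guarantee for $k$ defectives among $p$ vertices is $O(kM^2\log(p/k))$ tests, where $M$ is the mixing time, and it requires degree $\Omega(kM^2)$. This paper asks how many vertices $k$ defectives can hide from a random walk, and whether edge weights can reduce that number. For symmetric transition matrices, we bound it from both sides by electrical capacity. As a consequence, $O(k\log(ep/k)+kM)$ tests suffice with no condition on the degree. For the uniform walk on a vertex-transitive graph of degree $d$, the bounds match up to a logarithmic factor in the number of tests and a factor $O(d\log^3p)$ in $k$. On a torus of fixed dimension $D\ge3$, the uniform walk needs $\min\{k^{D/(D-2)},\sqrt{pk}\}$ tests, up to logarithmic factors. When the side length is even, a weighted walk needs only $O(k\log(ep/k)+k^{D/(D-1)})$. For $k\le p^{(D-1)/(2D)}$, this is order-optimal among all first stages with connected pools.

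***Index Terms*—** Capacity, graph constraints, group testing, random walks.

## 1. INTRODUCTION

A group test reports whether a pool of items contains a defective one. When pools are unrestricted, two stages of tests identify any $k$ defectives among $p$ items with the optimal order of $k\log(ep/k)$ tests [1]. In a network, however, a pool may have to be connected, and a simple local way to form such a pool is to run a random walk.

Random-walk pools were introduced by Cheraghchi et al. [2], who obtained a one-stage design with $O(k^2M^2\log(p/k))$ tests. Sihag, Tajer, and Mitra [3, 4] added a second stage of individual tests and reduced this to $O(kM^2\log(p/k))$. They also allowed weighted walks. The theorem in [3] requires degree $d=\Omega(kM^2R)$, where $R$ is the ratio of the largest to the smallest transition probability. Other studies use general connected pools, either non-adaptively for defective edges [5, 6] or fully adaptively [7].

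The framework of [3] leaves two matters unexamined. First, a degree condition is unavoidable with one stage: if all neighbors of $v$ are defective, only the pool $\{v\}$ reveals the status of $v$, so $k>d$ forces $p$ tests (cf. [6, Prop. 4.3]). A second stage can afford some hidden vertices, so what matters is *how many* can be hidden. Second, $R$ enters [3] only as a penalty, and it is not shown that weights ever help.

One might expect the hidden vertices to be those that the defectives enclose. We show that far more can be hidden. A sparse cloud of defectives can intercept essentially every walk that visits a region, much as a wire mesh screens an electric field. The cost of hiding a region is governed by its capacity rather than by the size of its boundary. On the three-dimensional torus with $k\le p^{1/5}$, the defectives can enclose about $k^{3/2}$ vertices, yet they force the uniform walk to spend about $k^3$ tests. We then give edge weights that remove this loss. On expanders, no loss occurs: $O(k\log(ep/k))$ tests suffice for every $k$, even at degree three.

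Screening by small obstacles is classical in Euclidean space [8, 9], and the capacity of sparse random lattice sets is studied in [10]. We need a version for arbitrary networks with polynomially small leakage. Its proof uses the forward–backward martingale idea of Lyons and Zheng [11]. Our upper bound extracts small subsets of large capacity, as Asselah and Schapira [12] do in $\mathbb Z^D$. Our weighted walk stores a direction in its position, which resembles the lifting of Markov chains [13], although it is reversible and has no additional states.

## 2. NETWORK MODEL

Let $\mathcal G=(V,E)$ be a connected graph on $p$ vertices, with an unknown defective set $\mathcal F\subseteq V$ of size at most $k$, where $1\le k\le p$. Edge weights are given by a *symmetric*, irreducible transition matrix $\Phi$ whose off-diagonal entries vanish outside $E$. A diagonal entry is the probability of pausing. The stationary distribution is therefore uniform. We denote the smallest positive off-diagonal entry by $\phi_{\min}$. The *uniform walk* on a $d$-regular graph assigns $1/d$ to every edge.

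The spectral gap $\gamma$ is one minus the second largest eigenvalue of $\Phi$. As in [3], the mixing time $M$ is the least $t$ such that $|\Phi^\tau(x,y)-1/p|\le p^{-2}$ for all $x,y$ and all $\tau\ge t$.

Throughout, $p$ is sufficiently large and logarithms are natural. The positive constants $c,C$ may change from line to line. They are absolute, except that on tori they may depend on the dimension. The notation $\tilde\Theta$ hides powers of $\log p$.

## 3. TWO-STAGE RANDOM-WALK FRAMEWORK

### 3.1. Test Structure

A *walk of length* $\ell$ is a trajectory $X_0,\dots,X_{\ell-1}$ of $\Phi$ with $X_0$ uniform. Its pool $W$ is the set of visited vertices. Tests are noiseless.

**Stage 1.** Test the pools of $m$ independent walks of length $\ell$.

**Stage 2.** Test individually the set $\mathcal C(\mathcal F)$ of vertices that lie in no negative pool.

This always identifies $\mathcal F$. Once the pools are drawn, the worst-case number of tests is
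$$\tilde m\triangleq m+\max_{|\mathcal F|\le k}|\mathcal C(\mathcal F)|.$$

**Definition 1** (Cost of a walk). *The cost $m^*(\Phi,k)$ is the least $N$ such that, for some $\ell\ge1$ and $m\ge0$, we have $\tilde m\le N$ with probability at least $1/2$.*

Taking $m=0$ shows that $m^*\le p$.

**Definition 2** (Hitting profile). *For $B\subseteq V$ and $x\ge0$, let*
$$f_\ell(B)\triangleq\mathbb P(W\cap B\ne\emptyset),\qquad L_\ell(x)\triangleq\max\{|B|:f_\ell(B)\le x\}.$$
*We write $q_-,q_+$ for any positive numbers with $q_-\le f_\ell(\{v\})\le q_+$ for all $v\in V$.*

Lemma 1 below shows that $f_\ell$ is a rescaled capacity, up to constant factors. It can therefore be estimated with test functions.

### 3.2. Performance Guarantees

**Theorem 1** (Hidden sets have small capacity). *Let $\epsilon\in(0,1)$ and*
$$m\ge\frac{24}{q_-}\log\frac{ep}{k}+\frac{1}{kq_+}\log\frac1\epsilon .$$
*With probability at least $1-\epsilon$, every $\mathcal F$ with $|\mathcal F|\le k$ satisfies $|\mathcal C(\mathcal F)|\le L_\ell(22kq_+)$.*

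**Corollary 1** (No degree condition). *For $k\le p/88$, $\ell=\lfloor p/(88k)\rfloor$, and a suitable $m$, with probability at least $1-\epsilon$,*
$$\tilde m=O\Big(\frac k\gamma\log\frac{ep}k+\log\frac1\epsilon\Big)=O\Big(k\log\frac{ep}k+kM+\log\frac1\epsilon\Big).$$

For larger $k$, individual testing costs $O(k)$. Thus, for symmetric $\Phi$, the factor $M^2$ in [3] becomes an additive term $kM$, and the conditions on $d$ and $R$ disappear. On a $d$-regular graph with constant spectral gap and $k>d$, the second stage lowers the number of tests from $p$ to the optimal order $k\log(ep/k)$.

The next theorem is a converse.

**Theorem 2** (Faraday cage). *Suppose that a nonempty set $B$ satisfies*
$$f_\ell(B)\le\frac{c\,\phi_{\min}\,k\,q_-}{\log^3p}.\tag{1}$$
*Then there is a set $S$ of fewer than $k$ vertices such that, for every $\ell'\ge\ell$, a walk of length $\ell'$ meets $B$ and misses $S$ with probability at most $p^{-2}$. Consequently, every design with length $\ell'\ge\ell$ has $\tilde m\ge|B|$ with probability at least $1-1/p$.*

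A better decoder would not avoid the individual tests. If every pool meeting $B$ also meets $S$, then $S$ and $S\cup\{v\}$ give the same first-stage outcomes for every $v\in B$.

**Corollary 2** (Vertex-transitive graphs). *Let $\Phi$ be the uniform walk on a connected vertex-transitive graph of degree $d$. Let $q_\ell\triangleq f_\ell(\{v\})$ and $\Lambda(x)\triangleq\inf_\ell\{1/q_\ell+L_\ell(xq_\ell)\}$. Then*
$$\frac19\,\Lambda\Big(\frac{ck}{d\log^3p}\Big)\le m^*(\Phi,k)\le26\,\Lambda(22k)\log\frac{ep}k .$$

The first term in $\Lambda(k)$ accounts for covering the graph. The second is the size of the largest set that a walk meets at most $k$ times as often as it meets a single vertex.

## 4. APPLICATION: LATTICE NETWORKS

Let $\mathcal G$ be the nearest-neighbor torus $\mathbb Z_n^D$, with $D$ fixed and $p=n^D$.

**Theorem 3** (Uniform walk). *For $D\ge3$ and every $k$, the uniform walk has*
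$$m^*=\tilde\Theta\big(\min\{k^{D/(D-2)},\sqrt{pk}\}\big).$$
*For $D=2$ and $k\ge C\log^4p$, it has $m^*=\tilde\Theta(\sqrt{pk})$.*

In two dimensions, therefore, polylogarithmically many defectives already force polynomially many tests.

All edges of the torus are equivalent, so uniform weights might seem to be the best choice. The next result shows that they are not.

**Theorem 4** (Optimal weights). *Let $D\ge3$ and let $n$ be even.*

*(a) For every $k$ there is a symmetric $\Phi$, positive on all edges and taking at most two values on them, with*
$$m^*(\Phi,k)=O\Big(k\log\frac{ep}k+k^{D/(D-1)}\Big).\tag{2}$$

*(b) If $k\le p^{(D-1)/(2D)}$, then every first stage consisting of connected pools, however chosen, has $\tilde m$ at least of the order in (2).*

For example, when $D=3$ and $\log^2p\le k\le p^{1/5}$, weights lower the cost from $\tilde\Theta(k^3)$ to $\Theta(k^{3/2})$. The construction only decreases transition probabilities along edges, so the gain comes without any increase in the spectral gap.

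## 5. PROOFS

### 5.1. Capacity

Fix $\ell$ and write $f=f_\ell$. Let $\zeta\triangleq\ell/(\ell+1)$, so that $1/e\le\zeta^\ell\le1/2$. The matrix $A\triangleq\zeta^{-1}I-\Phi$ satisfies
$$\langle g,Ag\rangle=\frac12\sum_{x,y}\Phi(x,y)\big(g(x)-g(y)\big)^2+\frac1\ell\sum_xg(x)^2,\qquad A^{-1}=\sum_{t\ge0}\zeta^{t+1}\Phi^t .$$
For nonempty $B$, define
$$\operatorname{cap}(B)\triangleq\min\{\langle g,Ag\rangle:g\ge1\text{ on }B\},\qquad\psi_B(x)\triangleq\mathbb E_x\zeta^{\tau_B},$$
where $\tau_B\ge0$ is the hitting time of $B$. Let $\rho\triangleq\max_xA^{-1}(x,x)$, and note that $\rho\ge1/2$. The following facts are standard, and we include their proof.

**Lemma 1.** *The minimum defining $\operatorname{cap}(B)$ is attained at $\psi_B$, and*
$$\frac{f(B)}e\le\frac\ell p\operatorname{cap}(B)\le2f(B),\tag{3}$$
$$\frac1{\operatorname{cap}(B)}=\min_\sigma\langle\sigma,A^{-1}\sigma\rangle,\tag{4}$$
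*where $\sigma$ ranges over probability vectors supported on $B$. In particular, $\rho\le e\ell/(pq_-)$.*

*Proof.* Write $\psi=\psi_B$. The vector $\mu=A\psi$ vanishes outside $B$ and is positive on $B$. If $g\ge1$ on $B$, then $\langle g,A\psi\rangle\ge\mu(B)=\langle\psi,A\psi\rangle$, and Cauchy–Schwarz gives $\langle g,Ag\rangle\ge\langle\psi,A\psi\rangle$. Hence
$$\operatorname{cap}(B)=\mu(B)=\langle\mathbf 1,A\psi\rangle=\frac p\ell\,\mathbb E\zeta^{\tau_B},$$
where the walk starts uniformly. We have $\mathbb E\zeta^{\tau_B}\ge\zeta^\ell f(B)$. Splitting time into blocks of length $\ell$ and using stationarity gives $\mathbb E\zeta^{\tau_B}\le\sum_{j\ge0}\zeta^{j\ell}f(B)$. This proves (3).

Next, $1=\langle\psi,\sigma\rangle^2\le\operatorname{cap}(B)\langle\sigma,A^{-1}\sigma\rangle$, with equality at $\sigma=\mu/\mu(B)$. This proves (4). The last claim follows by applying (3) and (4) to singletons. ∎

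### 5.2. Proof of Theorem 1

Let $s=\lceil22kq_+/q_-\rceil$. We first show that every $B$ with $f(B)>22kq_+$ contains a set $B'$ satisfying
$$|B'|\le s,\qquad f(B')\ge2kq_+.\tag{5}$$
Draw $s$ independent points from the minimizer in (4), and let $\sigma'$ be their empirical distribution. Separating equal and distinct sample indices gives
$$\mathbb E\langle\sigma',A^{-1}\sigma'\rangle\le\frac\rho s+\frac1{\operatorname{cap}(B)}\le\frac{e\ell}p\Big(\frac1{sq_-}+\frac1{f(B)}\Big)\le\frac{e\ell}{11pkq_+}.$$
By (4), some sample has support $B'$ with $(\ell/p)\operatorname{cap}(B')\ge11kq_+/e\ge4kq_+$. Then (3) gives (5).

Now fix any $B'$ satisfying (5) and any $\mathcal F$ with $|\mathcal F|\le k$. A walk meets $B'$ and misses $\mathcal F$ with probability at least $f(B')-f(\mathcal F)\ge kq_+$. The probability that none of the $m$ walks does so is at most $e^{-mkq_+}$. There are at most $(ep/k)^{k+s}$ pairs $(B',\mathcal F)$, and $k+s\le24kq_+/q_-$. Hence, with probability at least $1-\epsilon$, every pair has such a walk.

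On this event, $\mathcal C(\mathcal F)$ contains no set satisfying (5). Therefore $f(\mathcal C(\mathcal F))\le22kq_+$. ∎

*Proof of Corollary 1.* The matrix $A^{-1}$ has eigenvalue $\ell$ on constants and norm at most $1/\gamma$ on their orthogonal complement. Taking $\sigma$ uniform on $B$ in (4) gives $1/\operatorname{cap}(B)\le\ell/p+1/(\gamma|B|)$. Since $p/\ell\le176k$, (3) yields
$$\frac1{2f(B)}\le1+\frac{176k}{\gamma|B|}.$$
Hence $L_\ell(1/4)\le176k/\gamma$, and we may take $1/q_-=2+352k/\gamma$. Since $f(\{v\})\le\ell/p$, we may take $q_+=1/(88k)$. Theorem 1 now gives the first bound.

For the second, the definition of $M$ implies that $\Phi^M-\mathbf 1\mathbf 1^\top/p$ has norm at most $1/p$. If $\gamma<1$, then $(1-\gamma)^M\le1/p$, so $\log p\le M\gamma/(1-\gamma)$. In all cases, $1/\gamma\le1+M/\log p$. ∎

### 5.3. Proof of Theorem 2

We place defectives at random, in proportion to the local energy of $\psi_B$. A walk that visits $B$ either stays where $\psi_B$ is large or crosses a large potential difference. In both cases it is very likely to pass through enough energy to be intercepted.

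**Step 1: Reduction to one length.** Since $q_-\le f(B)$, condition (1) implies $\phi_{\min}k\ge c^{-1}\log^3p$. Thus $k>2$ and $1/\phi_{\min}\le p$. By the commute-time identity [14, Ch. 10], an expected hitting time is at most $p$ times the effective resistance for conductances $\Phi(x,y)$. It is therefore at most $p^2/\phi_{\min}\le p^3$.

A walk of length at least $p^4$ thus misses a given vertex with probability at most $2^{1-p/2}\le p^{-2}$. Any nonempty $S$ handles these lengths, so we may assume $\ell\le\ell'<p^4$. A walk of length $\ell'$ is covered by at most $p^4$ stationary segments of length $\ell$. It now suffices to find at most $k/2$ vertices such that a walk of length $\ell$ meets $B$ and misses them with probability at most $p^{-6}$. We then add one arbitrary vertex.

Put $\theta=100\log p$, $\psi=\psi_B$, and
$$\Gamma(x)=\sum_y\Phi(x,y)\big(\psi(x)-\psi(y)\big)^2,\qquad\eta(x)=\Gamma(x)+\frac{\psi(x)^2}\ell .$$
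Then $\sum_x\eta(x)\le2\operatorname{cap}(B)$.

**Step 2: Steep edges.** Call a pair $x,y$ *steep* if $\Phi(x,y)>0$ and $|\psi(x)-\psi(y)|>1/\theta$. Let $S_0$ be the set of endpoints of steep pairs. Every $x\in S_0$ has $\Gamma(x)\ge\phi_{\min}/\theta^2$, so
$$|S_0|\le2\theta^2\operatorname{cap}(B)/\phi_{\min}.\tag{6}$$

**Step 3: Visiting $B$ costs energy.** Let $a(x,y)=0$ on steep pairs, and $a(x,y)=\theta(\psi(y)-\psi(x))$ otherwise. Then $a$ is antisymmetric, and $|a|\le1$ on every possible transition. Define $h_\pm(x)=\sum_y\Phi(x,y)e^{\pm a(x,y)}$. We have $h_\pm\le e$ and
$$\sqrt{h_+(x)h_-(x)}\le\sum_y\Phi(x,y)\cosh a(x,y)\le1+\theta^2\Gamma(x)\le e^{\theta^2\Gamma(x)}.\tag{7}$$
Fix $0\le s<t<\ell$ and let $Y_{st}=\sum_{i=s}^{t-1}a(X_i,X_{i+1})$. The walk and its time reversal both have transition matrix $\Phi$. Successive conditioning in the two directions gives
$$\mathbb E\frac{e^{Y_{st}}}{\prod_{i=s}^{t-1}h_+(X_i)}=1,\qquad\mathbb E\frac{e^{Y_{st}}}{\prod_{i=s+1}^{t}h_-(X_i)}=1 .$$
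By Cauchy–Schwarz, the geometric mean of these two random variables has expectation at most one. Applying (7) at the interior times and $h_\pm\le e$ at the endpoints, we obtain
$$\mathbb E\exp\Big(Y_{st}-\theta^2\sum_{i<\ell}\Gamma(X_i)\Big)\le e .$$
The same holds with $-Y_{st}$ in place of $Y_{st}$.

Let $\mathcal E_1$ be the event that $\sum_{i<\ell}\Gamma(X_i)\le1/(4\theta)$ and $|Y_{st}|\ge\theta/2$ for some $s<t$. Markov's inequality and a union bound give $\mathbb P(\mathcal E_1)\le\ell^2e^{1-\theta/4}\le ep^{-17}$.

Suppose that the walk meets $B$, misses $S_0$, and lies outside $\mathcal E_1$. We claim that
$$\sum_{i<\ell}\eta(X_i)\ge\frac1{4\theta}.\tag{8}$$
If $\psi>1/2$ along the entire walk, the terms $\psi(X_i)^2/\ell$ sum to at least $1/4$. Otherwise, since $\psi=1$ on $B$, there are $s<t$ with $|\psi(X_t)-\psi(X_s)|\ge1/2$. The walk uses no steep pair, so $Y_{st}$ telescopes and $|Y_{st}|\ge\theta/2$. Since $\mathcal E_1$ does not occur, (8) follows.

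**Step 4: Repeated visits.** From any starting point, the expected number of visits to $x$ by a trajectory of length $\ell$ is at most $\sum_{t<\ell}\Phi^t(x,x)\le e\rho$. Let $J=\lceil e^2\rho\rceil\le10\rho$. By Markov's inequality and the strong Markov property, the probability of at least $jJ$ visits is at most $e^{-j}$.

Take $j=\lceil10\log p\rceil$. Outside an event $\mathcal E_2$ of probability at most $p^{-9}$, no vertex is visited more than $2\rho\theta$ times. In that case, (8) implies
$$\sum_{x\in W}\eta(x)\ge\frac1{8\rho\theta^2}.\tag{9}$$

**Step 5: The cage.** Form $S_1$ by including each $x$ independently with probability $\min\{1,\rho\theta^3\eta(x)\}$. A fixed pool satisfying (9) misses $S_1$ with probability at most $e^{-\theta/8}$. Averaging over both the walk and $S_1$,
$$\mathbb P\big(W\text{ meets }B\text{ and misses }S_0\cup S_1\big)\le ep^{-17}+p^{-9}+e^{-\theta/8}\le2p^{-9}.$$
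Also, $\mathbb E|S_1|\le2\rho\theta^3\operatorname{cap}(B)$. Two applications of Markov's inequality give a fixed $S_1$ with $|S_1|\le6\rho\theta^3\operatorname{cap}(B)$ for which the displayed probability is at most $6p^{-9}\le p^{-6}$.

Lemma 1 gives $\rho\operatorname{cap}(B)\le2ef(B)/q_-$. Using (6) and $\rho\ge1/2$,
$$|S_0\cup S_1|\le\frac{10\,\theta^3\rho\operatorname{cap}(B)}{\phi_{\min}}\le\frac{20e\,\theta^3f(B)}{\phi_{\min}\,q_-}\le\frac k2,$$
provided that $c$ in (1) is small enough. This constructs $S$.

Finally, if $m\le p$, then with probability at least $1-1/p$ every pool meeting $B$ meets $S$, so $B\subseteq\mathcal C(S)$. If $m>p$, then $\tilde m\ge|B|$ trivially. ∎

*Proof of Corollary 2.* The upper bound is Theorem 1 with $\epsilon=1/2$. For the lower bound, we first note that every design, on any graph, satisfies
$$\mathbb P\big(\tilde m\ge1/(8q_+)\big)\ge3/4.\tag{10}$$
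Indeed, if $m<1/(8q_+)$, the pools cover at most $p/8$ vertices in expectation. With probability at least $3/4$, at least $p/2$ vertices are then uncovered and enter Stage 2. Since $q_+\ge1/p$, this proves (10).

Combining (10) with Theorem 2, with probability greater than $1/2$ we have
$$\tilde m\ge\max\Big\{\frac1{8q_\ell},\;L_\ell\Big(\frac{ckq_\ell}{d\log^3p}\Big)\Big\}\ge\frac19\,\Lambda\Big(\frac{ck}{d\log^3p}\Big).\qquad∎$$

### 5.4. Proof of Theorem 3

Let $\sigma$ be uniform on a nonempty set $Z\subseteq\mathbb Z_n^D$. Write $\hat\sigma(\xi)=\sum_x\sigma(x)e^{-\mathrm i\xi\cdot x}$ for $\xi\in(2\pi/n)\mathbb Z^D\cap(-\pi,\pi]^D$. Then $|\hat\sigma|\le1$ and $n^{-D}\sum_\xi|\hat\sigma(\xi)|^2=1/|Z|$. For $D\ge3$ and $\delta>0$, using the first fact on $|\xi|\le\delta$ and the second elsewhere gives
$$\frac1{n^D}\sum_{\xi\ne0}\frac{|\hat\sigma(\xi)|^2}{\min\{|\xi|,\delta\}^2}\le C\delta^{D-2}+\frac1{\delta^2|Z|}.\tag{11}$$
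For the uniform walk, the eigenvalue of $A$ at $\xi$ is at least $1/\ell+c|\xi|^2$. Taking $Z=B$ and $\delta=|B|^{-1/D}$ in (4) and (11), we get
$$\frac1{\operatorname{cap}(B)}\le\frac\ell p+C|B|^{2/D-1}\qquad(D\ge3).\tag{12}$$
For all $D\ge2$, summing $|\xi|^{-2}$ directly gives $\rho\le\ell/p+C\log p$.

**Upper bounds.** Let $D\ge3$. We may assume $k\le p/88$. Choose $\ell$ and $q_+$ as in Corollary 1. Then (3) and (12) give
$$\frac1{2f(B)}\le1+Ck|B|^{2/D-1}.$$
So we may take $1/q_-=O(k)$, and $L_\ell(1/4)=O(k^{D/(D-2)})$. Theorem 1 gives $m^*=O(k\log(ep/k)+k^{D/(D-2)})$.

For any $D\ge2$, take instead the length $\ell_0=\lceil\sqrt{p/k}\rceil$. By Lemma 1 and the bound on $\rho$, we may use
$$q_+=\frac{\ell_0}p,\qquad q_-=\frac{c\,\ell_0}{p\log p}.\tag{13}$$
Since $f(B)\ge|B|/p$, we have $L_{\ell_0}(22kq_+)\le22k\ell_0$. Hence $m^*=O(\sqrt{pk}\log^2p)$.

**Lower bound.** For lengths below $\ell_0$, (10) with $q_+=\ell/p$ gives $\tilde m\ge\sqrt{pk}/8$ with probability at least $3/4$.

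For all other lengths, apply Theorem 2 at length $\ell_0$. By (3) and (13), condition (1) holds whenever $\operatorname{cap}(B)\le ck/\log^4p$. If $B$ is a cube of side $r\le n$, the test function $(1-\operatorname{dist}(\cdot,B)/r)_+$ gives
$$\operatorname{cap}(B)\le C\big(r^{D-2}+r^D/\ell_0\big).$$
Let $k'=c'k/\log^4p$ for a sufficiently small $c'$. If $k'\ge1$, take the largest integer $r$ with $r^{D-2}\le k'$ and $r^D\le k'\sqrt{p/k}$. Then $1\le r\le n$, and the cube satisfies (1). With probability at least $1-1/p$,
$$\tilde m\ge r^D\ge2^{-D}\min\big\{(k')^{D/(D-2)},\;k'\sqrt{p/k}\big\},$$
where the first term is omitted for $D=2$.

If $k'<1$ and $D\ge3$, then $k^{D/(D-2)}$ is polylogarithmic and the lower bound is trivial. For $D=2$, this case is excluded by hypothesis. ∎

### 5.5. Proof of Theorem 4

**Construction.** Partition the torus into *cells* $2z+\{0,1\}^D$, where $z\in\mathbb Z_{n/2}^D$. Let $\mathbf e_1,\dots,\mathbf e_D$ be the unit vectors, indexed modulo $D$. Since $D\ge3$, the $D$ edges $\{\mathbf e_{i+1},\mathbf e_{i+1}+\mathbf e_i\}$ of the cube $\{0,1\}^D$ are pairwise disjoint. By adding adjacent vertices one at a time, extend them to a partition of the cube into connected sets $P_1,\dots,P_D$.

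A *lane* of direction $i$ is a set $\bigcup_j(2z+2j\mathbf e_i+P_i)$, and we call the terms of this union its *pieces*. The lanes partition $V$. Each contains a straight line of direction $i$ passing through all its pieces. For an integer $H\ge1$, define on the edges
$$\Phi(x,y)=\begin{cases}1/(2D),&x,y\text{ in the same lane},\\[2pt]1/(2DH^2),&\text{otherwise},\end{cases}$$
and put the remaining mass on the diagonal.

Informally, the walk travels a distance of about $H$ along a lane before changing lanes. This lowers the capacity of a single vertex by a factor $H$, so each defective screens less effectively.

**Lemma 2.** *If $H\le n/4$ and $H^2\le\ell\le pH$, then for every nonempty $B$ and every vertex $v$,*
$$\frac1{\operatorname{cap}(B)}\le C\Big(\frac\ell p+H^{2-D}+\frac{H^2}{|B|}\Big),\tag{14}$$
$$\frac cH\le\operatorname{cap}(\{v\})\le\frac CH.\tag{15}$$

*Proof.* Let $u_i(z)=\psi_B(2z+\mathbf e_{i+1})$, and let $\omega(z)$ be the oscillation of $\psi_B$ on cell $z$. The vertices defining $u_i(z)$ and $u_i(z+\mathbf e_i)$ are joined by two edges within a lane. Any two vertices of a cell are joined within that cell by at most $D$ edges. Hence
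$$C\operatorname{cap}(B)\ge\sum_{i,z}\big(u_i(z+\mathbf e_i)-u_i(z)\big)^2+\frac1{H^2}\sum_z\omega(z)^2+\frac1\ell\sum_zu_1(z)^2.\tag{16}$$

We have $|u_i-u_1|\le\omega$ for each $i$. Take Fourier transforms on $\mathbb Z_{n/2}^D$. For each frequency $\xi$, choose $i$ maximizing $|\xi_i|$. Then $|e^{\mathrm i\xi_i}-1|^2\ge c|\xi|^2$, and
$$|\xi|^2|\hat u_i|^2+H^{-2}|\hat u_i-\hat u_1|^2\ge\tfrac12\min\{|\xi|,1/H\}^2\,|\hat u_1|^2 .$$
Thus (16) and Parseval's identity give
$$C\operatorname{cap}(B)\ge\frac1{(n/2)^D}\sum_\xi\Big(\frac1\ell+\min\{|\xi|,1/H\}^2\Big)|\hat u_1(\xi)|^2.\tag{17}$$

Let $Z$ be the set of cells meeting $B$, so that $|Z|\ge2^{-D}|B|$. If $\omega\ge1/2$ on at least half of $Z$, then (16) gives $\operatorname{cap}(B)\ge c|B|/H^2$, which implies (14). Otherwise, $u_1\ge1/2$ on at least half of $Z$. Since $u_1\ge0$, we have $\langle u_1,\sigma\rangle\ge1/4$ for $\sigma$ uniform on $Z$. Cauchy–Schwarz, (17), and (11) on $\mathbb Z_{n/2}^D$ with $\delta=1/H$ give
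$$\frac1{16}\le C\operatorname{cap}(B)\Big(\frac\ell p+H^{2-D}+\frac{H^2}{|Z|}\Big).$$
This proves (14).

For the upper bound in (15), let $g=(1-j/H)_+$ on the pieces of the lane of $v$ at cyclic distance $j$ from the piece containing $v$. Let $g=0$ off that lane. Its support has $O(H)$ vertices. Each such vertex and each incident edge contributes at most $H^{-2}$ to $\langle g,Ag\rangle$.

For the lower bound, let $B_v$ consist of $H$ consecutive pieces of this lane, including the one containing $v$. Then $H\le|B_v|\le2^DH$. Cauchy–Schwarz along a path within $B_v$ gives
$$\big(1-\psi_{\{v\}}(y)\big)^2\le CH\operatorname{cap}(\{v\})\qquad(y\in B_v).$$
If the right side exceeds $1/4$, we are done. Otherwise $2\psi_{\{v\}}\ge1$ on $B_v$. Then $4\operatorname{cap}(\{v\})\ge\operatorname{cap}(B_v)\ge c/H$, by (14) and $\ell\le pH$. ∎

**Proof of (a).** For a large constant $K$, set
$$H=\big\lceil(Kk)^{1/(D-1)}\big\rceil,\qquad\ell=\Big\lfloor\frac{pH}{Kk}\Big\rfloor .$$
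If $H>n/4$, then $p=O(k^{D/(D-1)})$, and $m=0$ suffices. Otherwise $Kk\le H^{D-1}$ gives $H^2\le\ell\le pH$, so Lemma 2 applies. By (3) and (15), we may take both $q_-$ and $q_+$ of order $\ell/(pH)$, which is of order $1/(Kk)$.

Suppose that $B$ is nonempty and $f(B)\le22kq_+$. Then (3) gives $\operatorname{cap}(B)\le C_1k/H$. Both $\ell/p$ and $H^{2-D}$ are at most $H/(Kk)$, so (14) gives
$$\frac H{C_1k}\le C_2\Big(\frac{2H}{Kk}+\frac{H^2}{|B|}\Big),$$
where $C_1,C_2\ge1$ do not depend on $K$. With $K=4C_1C_2$, this yields $|B|\le2C_1C_2kH=O(k^{D/(D-1)})$. Theorem 1 gives (2).

**Proof of (b).** The procedure distinguishes all defective sets of size $k$, so $\tilde m\ge\log_2\binom pk=\Omega(k\log(ep/k))$. This suffices when $k<2D$.

Otherwise let $r=\lfloor(k/(2D))^{1/(D-1)}\rfloor$. The hypothesis gives $r^2\le n$, so the torus contains $r^D$ disjoint cubes of side $r$. If $m<r^D$, one of these cubes contains no entire pool. Declare its outer boundary defective, which takes at most $2Dr^{D-1}\le k$ vertices. Every connected pool meeting the cube is then positive, so the whole cube enters Stage 2. In either case, $\tilde m\ge r^D=\Omega(k^{D/(D-1)})$. ∎

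## 6. CONCLUSIONS

For symmetric random walks followed by individual tests, the sets that defectives can hide are controlled from both sides by capacity. This removes the degree condition from the two-stage guarantee, makes its dependence on the mixing time additive, and determines the exponents for the uniform walk on tori. It also shows that edge weights can yield polynomial savings. On even tori of dimension at least three, in the range of Theorem 4(b), a weighted walk is order-optimal among all connected first stages. We have not determined whether symmetric weights can give a polynomial saving on the two-dimensional torus, or the smallest possible logarithmic loss in Theorem 2.
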